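\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Top}{top}

\title{\bf On the Worth of Sub-models in Distributed Training:\\ Additive in Steps, Multiplicative in Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
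Convergence bounds for sub-model training end in a residual error, and the obvious remedy is to add some full-model computation. We determine how much the sub-models contribute once this is done, for smooth convex losses and sub-models that omit a fraction $q$ of the parameters. First, we find the exact high-dimensional minimax error of algorithms that interleave $T$ full-model steps with arbitrarily many sub-model queries. The sub-model queries together save fewer than $2/\sqrt q$ full-model steps, whatever the accuracy and the condition number. Half-size sub-models save at most two. Second, for clients with a common data distribution, we find the minimax excess risk for every profile of capacities, up to absolute constants, when the dimension and the gradient noise are not small. Here the gain is multiplicative: given enough weak clients, a sample held by a full-capacity client does the work of $1/q$ samples. The lower bounds cover adaptive masks, arbitrary aggregation and randomization. Explicit algorithms attain them.
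\end{abstract}

\section{Introduction}

A server and $N$ clients wish to minimize
\begin{equation}
F(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad f_i(w)=\E_{\xi\sim\cD_i}[\ell(w;\xi)],\qquad w\in\R^d .
\end{equation}
A client that cannot hold $d$ parameters is given a \emph{sub-model}. For a mask $\m\in\{0,1\}^d$, it works with $\m\odot w$ and computes $\m\odot\nabla f_i(\m\odot w)$. HeteroFL \cite{heterofl} and FedRolex \cite{fedrolex} are methods of this kind.

Deng, Qiao and Mahdavi \cite{dqm} analyzed FedAvg with random and with rolling masks. If each mask omits a fraction $q$ of the coordinates, their strongly convex bounds have a residual term proportional to $dq$, which does not decrease with further training. They also bound the generalization gap by $O(1/\sqrt{Nn})$, with $n$ samples per client. They conclude that masking can help generalization if the residual is kept under control.

Practical systems often have some full-model computation with which to control it. Progressive schemes grow the sub-model to full size \cite{progfed,gmr}, and the experiments of \cite{dqm} mix full-capacity clients with weak ones. This raises the question studied here: \emph{when full-model computation is scarce but available, how much of it can sub-model training replace?}

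Existing results do not settle this. Khaled and Richt\'arik \cite{gdci} and Shulgin and Richt\'arik \cite{ist} describe the neighborhoods to which particular sub-model methods converge. Chayti and Karimireddy \cite{aux} show that a cheap auxiliary function can divide the number of expensive gradients by a large factor, assuming that the two Hessians are close. Without that assumption, even bounds that are tight up to constants would leave open that sub-models save $99\%$ of the full-model steps. For counting steps, the exact constant is needed.

\medskip
\noindent\textbf{Contribution.} We answer the question for steps and for samples.
\begin{itemize}
\item We compute the exact minimax error, as $d\to\infty$, with $T$ full-model steps and unlimited sub-model queries (Section~\ref{sec:steps}). It follows the classical recursion for optimal first-order methods, with the first term multiplied by $1/q$. Sub-models therefore give a head start of fewer than $2/\sqrt q$ steps and nothing more.
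\item We show that minimizing the rolling masked objective of \cite{dqm} yields an exactly optimal warm start, provided that the gradient coordinates discarded by the mask are used to initialize the momentum.
\item We determine the minimax excess risk for every capacity profile (Section~\ref{sec:risk}). With $N_1$ full-capacity clients and all others omitting a fraction $q$, the price of masking is of order $\min\{q,\sqrt{q/(N_1n)}\}$. With evenly spread capacities, the optimal rate is $\sqrt{\log N/(Nn)}$.
\end{itemize}
The appendix contains further references and all proofs.

\section{Sub-model Training with a Budget of Full-model Steps}\label{sec:steps}

We first fix what a client of limited capacity can compute.

\begin{definition}
A \emph{sub-model query of size $s\ge1$} to a function $f$ consists of a point $w$ and a mask $\m$ with at most $s$ ones. The reply is $f(\m\odot w)$ and $\m\odot\nabla f(\m\odot w)$. In a \emph{full-model step}, all clients simultaneously evaluate $f_i$ and $\nabla f_i$, each at one arbitrary point.
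\end{definition}

A \emph{$(T,s)$-algorithm} takes $T$ full-model steps and makes sub-model queries of size $s$, in any order. Its budget of sub-model queries is finite but arbitrary. It may be randomized, choose masks and points from the whole history, and output any point of $\R^d$. Rolling Masked FedAvg \cite{dqm} is an example with $T=0$. A Bernoulli$(p)$ mask has at most $(p+\epsilon)d$ ones with probability at least $1-e^{-2\epsilon^2d}$, so the random variant also fits the model, with high probability, unless it draws exponentially many masks.

The whole gradient at a point with at most $s-1$ nonzero entries can be assembled from sub-model queries, by adding each missing coordinate to the mask in turn with weight zero. We call this \emph{probing}.

\begin{assumption}[{\sffamily Smoothness and convexity}]\label{as:opt}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex on $\R^d$, where $0\le\mu<L$. The function $F$ has a minimizer $w^*$ over $\R^d$ with $\norm{w^*}\le W$.
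\end{assumption}

Write $\rho=\mu/L$. For $q\in(0,1]$ define
\begin{equation}\label{eq:rec}
\Psi(A)=\Big(\frac{\sqrt{1+A}+\sqrt{1+\rho A}}{1-\rho}\Big)^2,\qquad
A_0=\frac{\Psi(0)}q=\frac{4}{q(1-\rho)^2},\qquad A_{t+1}=\Psi(A_t).
\end{equation}
Algorithm~\ref{alg:warm} first minimizes a rolling masked objective. It then continues with the Information-Theoretic Exact Method (ITEM) \cite{item}, which for $\mu=0$ is the Optimized Gradient Method (OGM) \cite{ogm}. The new ingredient is Step 2.

\begin{algorithm}[ht]
\caption{\sffamily Rolling Warm Start}\label{alg:warm}
\textbf{Input:} $\lambda>0$. Divide the losses by $L$. Let $\m$ be uniform on the $d$ cyclic windows of length $s-1$, and let $F_\m(w)=\E_\m F(\m\odot w)$. Put $p=(s-1)/d$ and use \eqref{eq:rec} with $q=1-p$.
\begin{enumerate}
\item Run gradient descent from $0$ on $F_\m+\frac\lambda2\norm{\cdot}^2$ until $\ip{\nabla F_\m(w)}{w}+W\norm{\nabla F_\m(w)}\le\lambda W^2$.
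\item Probe $g=\nabla F(\m\odot w)$ for every window, and set
\[
\bar g=\E_\m[(\one-\m)\odot g],\qquad x_0=\E_\m[\m\odot w-g],\qquad z_0=\frac{\rho p\,w-\frac{1+\rho}2\bar g}{\rho+1/A_0}.
\]
\item For $t=1,\dots,T$, take a full-model step at $v_t=z_{t-1}+\frac{A_{t-1}}{(1-\rho)A_t}(x_{t-1}-z_{t-1})$, and set
\[
x_t=v_t-\nabla F(v_t),\qquad z_t=z_{t-1}-\frac{\nabla F(v_t)+\rho(z_{t-1}-v_t)}{\sqrt{\rho+1/A_t}}.
\]
\end{enumerate}
\textbf{Output:} $\hat w=z_T$ if $\mu>0$. If $\mu=0$, $\hat w=x_T+(z_T-x_T)/\vartheta$ with $\vartheta=\frac12(1+\sqrt{1+2A_T})$.
\end{algorithm}

\subsection{Exact Error in the Strongly Convex and Convex Settings}

\begin{theorem}\label{thm:steps}
Fix $N\ge1$, $T\ge0$ and $q\in(0,1]$, and let $d\to\infty$ with $s/d\to1-q$. Take the infimum over $(T,s)$-algorithms and the supremum over instances satisfying Assumption~\ref{as:opt}. Then
\begin{align}
\inf\,\sup\ \E\norm{\hat w-w^*}^2&\ \longrightarrow\ \frac{W^2}{1+\rho A_T}&&\text{if }\mu>0,\label{eq:dist}\\
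\inf\,\sup\ \E[F(\hat w)-F(w^*)]&\ \longrightarrow\ \frac{2LW^2}{(1+\sqrt{1+2A_T})^2}&&\text{if }\mu=0.\label{eq:val}
\end{align}
In every dimension, the error of Algorithm~\ref{alg:warm} is at most $1+2\lambda A_0$ times the right-hand side, both evaluated at $q=1-(s-1)/d$. The lower bounds hold even if all $f_i$ are equal and sub-model queries return the unmasked gradient.
\end{theorem}

Algorithm~\ref{alg:warm} never returns to the sub-models after its first full-model step. So interleaving the two kinds of computation does not improve the worst case, even by a constant factor.

\medskip
\noindent\textbf{$\blacksquare$~Comparison to existing works.} For $T=0$ and $\kappa=L/\mu$, the two limits are
\[
\frac{q(\kappa-1)^2}{4\kappa+q(\kappa-1)^2}\,W^2
\qquad\text{and}\qquad
\frac{2qLW^2}{(\sqrt q+\sqrt{q+8})^2}\in\Big[\frac{qLW^2}8,\frac{qLW^2}4\Big].
\]
The residual in \cite[Theorem 3]{dqm} is $(\kappa+1/L)(G^2+L^2W^2)\,dq$, where $G$ bounds the gradients. When the domain constraint is inactive and the algorithm may be changed, the dependence on $d$, $\kappa$ and $G$ can thus be removed, while $qLW^2$ cannot be improved uniformly in $\kappa$. The first limit also shows that the $O(\kappa qW^2)$ neighborhood and the restriction $q=O(1/\kappa)$, obtained in \cite{gdci} for one method with sparsified iterates, are inherent in all methods.

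\subsection{The Number of Steps Saved}

Let $B_0=0$ and $B_{t+1}=\Psi(B_t)$. With $T\ge1$ gradients and no sub-models, ITEM and OGM attain \eqref{eq:dist} and \eqref{eq:val} with $B_T$ in place of $A_T$. These are the exact minimax errors of ordinary first-order optimization \cite{drori,dt}. We can therefore express the worth of sub-models in steps.

\begin{corollary}\label{cor:steps}
Let $\tau=\min\{t:B_t\ge A_0\}$. Then $B_{T+\tau-1}<A_T\le B_{T+\tau}$ for every $T\ge0$, and $\tau<2/\sqrt q$ for every $\rho\in[0,1)$. If $\mu=0$, then $\tau\sqrt q\to2$ as $q\to0$.
\end{corollary}

\begin{remark}
If $q\ge1/2$, as for all proper sub-models in the experiments of \cite{dqm}, then $\tau\le2$. In the worst case, unlimited training of such sub-models is worth no more than two extra full-model steps.
\end{remark}

\section{On the Excess Risk under Heterogeneous Capacities}\label{sec:risk}

The other reason to train sub-models is to use the data of weak clients. We now leave computation unrestricted and count samples. Let $\cW=\{w:\norm w\le W\}$.

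\begin{assumption}[{\sffamily Common distribution}]\label{as:stat}
Each client holds $n$ samples, and all $Nn$ samples are independent draws from one distribution. Every $\ell(\cdot;\xi)$ is convex and $L$-smooth on $\R^d$. For $w\in\cW$, the gradient $\nabla\ell(w;\xi)$ has mean $\nabla F(w)$ and $\E\norm{\nabla\ell(w;\xi)-\nabla F(w)}^2\le\delta^2$.
\end{assumption}

Let $s_j\in\{1,\dots,d\}$ be the capacity of the client holding sample $\xi_j$. An algorithm accesses $\xi_j$ only through sub-model queries of size $s_j$ to $\ell(\cdot;\xi_j)$, as many as it likes, and outputs $\hat w\in\cW$. Let $\mathcal R$ be the minimax value of the excess risk $\E F(\hat w)-\min_\cW F$ under Assumption~\ref{as:stat}.

\begin{definition}
Put $q_j=1-s_j/d$, number the samples so that $q_1\le\dots\le q_{Nn}$, and put $q_j=1$ for $j>Nn$. The \emph{capacity deficit} is
\[
V=\sum_{j\ge j_0}\frac{q_j}{j^2},\qquad\text{where }j_0=\min\{j:\ jq_j\ge1\}\in\{2,\dots,Nn+1\}.
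\]
\end{definition}

Algorithm~\ref{alg:ml} uses a multilevel Monte Carlo estimator \cite{giles}, in which stronger clients estimate only what the next weaker group misses. If $q_j=0$, let $\Top_j(w)=w$. Otherwise $\Top_j(w)$ keeps the $s_j-1$ entries of $w$ of largest magnitude, with ties broken by index. For all $i\le j$, the gradient $\nabla\ell(\Top_j(w);\xi_i)$ is available directly or by probing.

\begin{algorithm}[ht]
\caption{\sffamily Multilevel Masked SGD}\label{alg:ml}
\textbf{Input:} step size $\eta$ and $w_0=0$. Put $R=j_0-1$, $n_l=(2^{l+1}-1)R$ and $\Lambda=\max\{l:n_l\le Nn\}$. For $0\le l\le\Lambda$, split the indices in $(n_{l-1},n_l]$ into $R$ batches $S_{0,l},\dots,S_{R-1,l}$ of size $2^l$.

\smallskip
For $r=0,\dots,R-1$, put $v_l=\Top_{n_l}(w_r)$ and update $w_{r+1}=\cP_\cW(w_r-\eta g_r)$, where $\cP$ denotes projection and
\[
g_r=\sum_{l=0}^{\Lambda-1}2^{-l}\sum_{i\in S_{r,l}}\big[\nabla\ell(v_l;\xi_i)-\nabla\ell(v_{l+1};\xi_i)\big]+2^{-\Lambda}\sum_{i\in S_{r,\Lambda}}\nabla\ell(v_\Lambda;\xi_i).
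\]
\textbf{Output:} $\hat w=\frac1R\sum_{r=1}^Rw_r$.
\end{algorithm}

\begin{theorem}\label{thm:risk}
Under Assumption~\ref{as:stat}, for every capacity profile, Algorithm~\ref{alg:ml} with a suitable $\eta$ has excess risk at most
\[
\frac{2\delta W}{\sqrt{Nn}}+10\,LW^2\sqrt V .
\]
Conversely, if $\delta\ge LW$ and $d\ge4/q_{j_0}^2$, then
\[
\mathcal R\ \ge\ \max\Big\{\frac{\delta W}{12\sqrt{Nn}},\ \frac{LW^2\sqrt V}{6000}\Big\}.
\]
\end{theorem}

Below, $\asymp$ denotes equality up to absolute constants.

\begin{corollary}\label{cor:risk}
Suppose that $\delta\ge LW$ and $d\ge4/q_{j_0}^2$.
\begin{enumerate}
\item[(i)] If $N_1\ge0$ clients have full capacity and the others omit a fraction $q>0$, then
\[
\mathcal R\asymp\frac{\delta W}{\sqrt{Nn}}+LW^2\min\Big\{q,\sqrt{\frac q{N_1n}}\Big\}.
\]
\item[(ii)] If $N\ge2$ and client $i$ omits a fraction $(i-1)/N$, then
\[
\mathcal R\asymp\frac{\delta W}{\sqrt{Nn}}+LW^2\sqrt{\frac{\log N}{Nn}}.
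\]
\end{enumerate}
\end{corollary}

\begin{remark}
Take $\delta=LW$ in (i). The strong clients alone reach $LW^2/\sqrt{N_1n}$, and the weak clients alone cannot go below order $qLW^2$. Once $N\ge N_1/q$ and $N_1n\gg1/q$, together they reach $LW^2/\sqrt{N_1n/q}$, which is far smaller than both.
\end{remark}

\noindent\textbf{$\blacksquare$~Comparison to existing works.} The stability bounds in \cite[Theorems 5 and 6]{dqm} control the gap between training and test loss, and leave the optimization error separate. Theorem~\ref{thm:risk} says when any algorithm can turn the rate $\delta W/\sqrt{Nn}$ into an excess risk guarantee: exactly when $V=O(\delta^2/(L^2W^2Nn))$. In case (i), if $qLW^2$ is much larger than this rate, a fraction of order $q(LW/\delta)^2$ of full-capacity clients is necessary and sufficient.

\section{Conclusions \& Open Directions}

For smooth convex losses, sub-models replace fewer than $2/\sqrt q$ full-model steps, but they can replace all except a fraction of order $q$ of the full-capacity clients. In the worst case, their value lies in the data that they make accessible.

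The results have several limits. They concern masks that set the omitted weights to zero, as in \cite{dqm}, and do not cover methods that freeze those weights at their current values. We have not minimized the number of sub-model queries spent on probing. Theorem~\ref{thm:steps} is exact only as $d\to\infty$, and for $\mu>0$ it measures distance; the recent work \cite{drori26} may lead to a version for function values. The upper bound in Theorem~\ref{thm:risk} needs a common distribution, and we prove that it is tight only for $\delta\ge LW$. Smaller noise, heterogeneous data and nonconvex stationarity remain open.

\appendix
\section*{Appendix}
\paragraph{Organization} Appendix~\ref{app:rel} gives further references and the sources of our tools. Appendix~\ref{app:env} collects facts on Moreau envelopes. Appendices~\ref{app:steps} and~\ref{app:risk} prove the results of Sections~\ref{sec:steps} and~\ref{sec:risk}.

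\section{Further Related Works}\label{app:rel}

\noindent\textbf{Masked training.} Masked objectives are also studied in \cite{mast,mjs}. Bullins, Hazan and Koren \cite{bhk} prove precision limits for all learners that see few attributes of each example. Their restriction is on the features of a linear model, whereas ours is on the point at which a general loss is evaluated.

\smallskip
\noindent\textbf{Exact complexity.} The closest work to Theorem~\ref{thm:steps} is that of Drori and Taylor. Our potential and Lemma~\ref{lem:item} come from \cite{item}, the last step for $\mu=0$ comes from \cite{ogm}, and the chain condition \eqref{eq:chain} is that of \cite[Theorem 4]{dt}. Smoothing a maximum \cite{gn} and hiding directions at random \cite{ws} are standard. We add the warm start of Lemma~\ref{lem:warm} and a first link in the chain that no sparse query can pass.

\smallskip
\noindent\textbf{Biased and multilevel gradients.} Multilevel gradient estimators are analyzed in \cite{hch}, and lower bounds for abstract biased oracles appear in \cite{hpgs}. In our setting the bias cannot be chosen freely, because all clients return exact gradients of the same convex loss. The SGD argument below follows \cite{lan}, and it treats gradients at shifted points as in \cite{dgn}. The reduction to testing signs is Assouad's method; see \cite{abrw} for related reductions in optimization.

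\section{Moreau Envelopes}\label{app:env}

For a closed proper convex $h$, let $\env h(w)=\min_z\{h(z)+\frac12\norm{z-w}^2\}$, and let $\prox_h(w)$ be the minimizer. We use the following standard facts \cite[Chapters 5 and 6]{beck}. The function $\env h$ is convex and $1$-smooth, has the same minimizers and minimum as $h$, and satisfies
\[
\nabla\env h(w)=w-\prox_h(w)\in\partial h(\prox_h(w)).
\]
Put $\nu=\rho/(1-\rho)$. A function is $1$-smooth and $\rho$-strongly convex if and only if it equals $\env h$ for a closed proper $\nu$-strongly convex $h$. This follows from $(\env h)^*=h^*+\frac12\norm\cdot^2$ and the duality between smoothness and strong convexity.

\begin{lemma}[Locality]\label{lem:local}
Let $h'\le h$ be closed proper convex functions that agree at $z=\prox_{h'}(w)$. Then $\env h$ and $\env h'$ have the same value and gradient at $w$.
\end{lemma}
\begin{proof}
For every $z'$ we have $h(z')+\frac12\norm{z'-w}^2\ge\env h'(w)=h(z)+\frac12\norm{z-w}^2$. So $\prox_h(w)=z$.
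\end{proof}

\section{Proof of the Exact Error}\label{app:steps}

We scale so that $L=1$. If $A'=\Psi(A)$, then $A'\ge A$ and
\begin{equation}\label{eq:id}
(1-\rho)A'-A=2\sqrt{A'(1+\rho A)},\qquad \sqrt{1+\rho A'}=\sqrt{1+\rho A}+\rho\sqrt{A'}.
\end{equation}
The first identity is a quadratic equation for $\sqrt{A'}$, whose positive root is given by \eqref{eq:rec}. The second follows by squaring and using the first.

\subsection{Upper Bound in Theorem~\ref{thm:steps}}

Write $F=\env h$ and put $\psi(x)=h(x)-F(w^*)-\frac\nu2\norm{x-w^*}^2$. This function is convex, nonnegative and zero at $w^*$. We will show that the potential
\[
\Phi_t=(1-\rho)A_t\psi(x_t)+(1+\rho A_t)\norm{z_t-w^*}^2
\]
starts at about $W^2$ and never increases.

Let $g=\nabla F(v)$ and $v^+=v-g$. Since $g\in\partial h(v^+)$, the vector $g-\rho(v-w^*)$ is a subgradient of $(1-\rho)\psi$ at $v^+$. For $0\le A\le A'$, add the subgradient inequalities at $x$ and at $w^*$ with weights $A$ and $A'-A$:
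\begin{equation}\label{eq:sub}
(1-\rho)\big[A'\psi(v^+)-A\psi(x)\big]\le\ip{g-\rho(v-w^*)}{A'(v^+-w^*)-A(x-w^*)}.
\end{equation}

\begin{lemma}[Warm start]\label{lem:warm}
For any $w$, Step 2 of Algorithm~\ref{alg:warm} gives
\[
\Phi_0\le\norm{w^*}^2+(1+\rho)A_0\,\varepsilon,\qquad\text{where }\varepsilon=\ip{\nabla F_\m(w)}{w-w^*}.
\]
\end{lemma}
\begin{proof}
Here $q=1-p$ and $\E\m=p\one$. Let $v=\m\odot w$ and $r=v-w^*=\m\odot(w-w^*)-(\one-\m)\odot w^*$. Since $x_0=\E v^+$, Jensen's inequality and \eqref{eq:sub} with $(A,A')=(0,1)$ give
\[
(1-\rho)\psi(x_0)\le\E\ip{g-\rho r}{r-g}=(1+\rho)\E\ip gr-\E\norm g^2-\rho\,\E\norm r^2 .
\]
Because $\nabla F_\m(w)=\E[\m\odot g]$, we have $\E\ip gr=\varepsilon-\ip{\bar g}{w^*}$. Also $\E\norm r^2=p\norm{w-w^*}^2+q\norm{w^*}^2$. Cauchy--Schwarz in each coordinate gives $\E\norm g^2\ge\norm{\bar g}^2/q$.

Put $\omega=q(1+\rho)^2/4$ and $\tilde w=-2\bar g/(q(1+\rho))$. Then $\omega-\rho q=1/A_0$, and completing the square yields
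\[
(1-\rho)\psi(x_0)\le(1+\rho)\varepsilon+\frac{\norm{w^*}^2}{A_0}-\rho p\norm{w-w^*}^2-\omega\norm{\tilde w-w^*}^2 .
\]
Now $\rho p+\omega=\rho+1/A_0$ and $z_0=(\rho p\,w+\omega\tilde w)/(\rho p+\omega)$. By convexity, the last two terms sum to at most $-(\rho+1/A_0)\norm{z_0-w^*}^2$. Multiply by $A_0$.
\end{proof}

\begin{lemma}[\cite{item}]\label{lem:item}
$\Phi_t\le\Phi_{t-1}$ for $1\le t\le T$.
\end{lemma}
\begin{proof}
We give the proof because our $x_0$ is not the result of a gradient step. Step 3 commutes with translations, so assume $w^*=0$. Write $A,x,z$ for the quantities at time $t-1$, and put $A'=A_t$ and $u=\nabla F(v_t)-\rho v_t$. Then $x_t=(1-\rho)v_t-u$, so $A'x_t-Ax=((1-\rho)A'-A)z-A'u$. By \eqref{eq:sub} and \eqref{eq:id},
\begin{align*}
(1-\rho)[A'\psi(x_t)-A\psi(x)]&\le2\sqrt{A'(1+\rho A)}\,\ip uz-A'\norm u^2\\
&=(1+\rho A)\norm z^2-\norm{\sqrt{1+\rho A}\,z-\sqrt{A'}u}^2 .
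\end{align*}
The update reads $\sqrt{1+\rho A'}\,z_t=\sqrt{1+\rho A'}\,z-\sqrt{A'}(u+\rho z)$. By \eqref{eq:id}, this is the vector in the last norm.
\end{proof}

We can now prove the upper bound. At the minimizer of $F_\m+\frac\lambda2\norm\cdot^2$ we have $\nabla F_\m(w)=-\lambda w$, so the quantity tested in Step 1 equals $\lambda\norm w(W-\norm w)\le\lambda W^2/4$. Gradient descent with step size $1/(1+\lambda)$ converges linearly to this point, and $\norm{\nabla F_\m(0)}\le W$. Hence Step 1 stops within a number of iterations that depends only on $\lambda$. At that moment $\varepsilon\le\lambda W^2$, and the two lemmas give
\[
\Phi_T\le(1+2\lambda A_0)W^2 .
\]
For $\mu>0$ this is the claim, since $\psi\ge0$.

For $\mu=0$, translate again so that $w^*=0$, and let $g=\nabla F(\hat w)$. We have $2\vartheta^2-2\vartheta=A_T$, and so $2\vartheta^2\hat w-A_Tx_T=2\vartheta z_T$. Also $F(\hat w)-F(w^*)=\psi(\hat w^+)+\frac12\norm g^2$. Applying \eqref{eq:sub} with $(A,A')=(A_T,2\vartheta^2)$ gives
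\[
2\vartheta^2[F(\hat w)-F(w^*)]\le A_T\psi(x_T)+2\vartheta\ip g{z_T}-\vartheta^2\norm g^2\le\Phi_T ,
\]
which is the claim. The upper bounds on the limits follow by letting $\lambda\to0$, since $A_T$ is continuous in $q$.\qed

\subsection{Lower Bound in Theorem~\ref{thm:steps}}

Every client receives the same function, the envelope of a maximum of several pieces. Piece $0$ depends on the smallest coordinates of the model, and it hides all other pieces from sparse queries. Each full-model step uncovers at most one more piece.

\paragraph{Parameters.} We choose positive numbers $a_t$ and $\gamma_t=\alpha_ta_t$, for $0\le t\le T+1$, with
\begin{equation}\label{eq:chain}
\gamma_{t+1}a_{t+1}=(\gamma_t-\rho a_t)(a_t-\gamma_t),\qquad0\le t\le T.
\end{equation}
Take $\alpha_0=(1+\rho)/2$ and $\alpha_t=\sqrt{\rho+1/A_t}$ for $1\le t\le T$. Take $\alpha_{T+1}=\rho$ if $\mu>0$, and $\alpha_{T+1}=1/\vartheta$ if $\mu=0$, where $\vartheta=\frac12(1+\sqrt{1+2A_T})$.

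For $1\le t\le T$, \eqref{eq:id} gives $(1+\rho)A_t-A_{t-1}=2\sqrt{A_t(1+\rho A_t)}=2A_t\alpha_t$, and hence
\[
A_t(\alpha_t-\rho)(1-\alpha_t)=1+\alpha_tA_{t-1}.
\]
In particular $\rho<\alpha_t<1$, so \eqref{eq:chain} determines positive $a_t$ from $a_0$. The same identity shows by induction that $a_0^2/q+\sum_{r=1}^ta_r^2=A_t\gamma_{t+1}a_{t+1}$ for $0\le t\le T$; the case $t=0$ is the definition of $A_0$. Choose $a_0$ so that
\[
W^2=\frac{a_0^2}q+\sum_{r=1}^{T+1}a_r^2=(1+\alpha_{T+1}A_T)\,a_{T+1}^2 .
\]
For $\mu=0$ we have $1+A_T/\vartheta=2\vartheta-1$. Therefore
\begin{equation}\label{eq:target}
a_{T+1}^2=\frac{W^2}{1+\rho A_T}\quad(\mu>0),\qquad\qquad\gamma_{T+1}a_{T+1}-\frac{\gamma_{T+1}^2}2=\frac{W^2}{2\vartheta^2}\quad(\mu=0).
\end{equation}
These are the limits in the theorem.

To create slack, fix $\lambda\in(0,1)$ and multiply each pair $(a_t,\gamma_t)$ by $\lambda^{t+1}$, keeping the notation. Put $b_t=\gamma_t/(1-\rho)$ and $c_t=b_t-\nu a_t\ge0$. For all sufficiently small $\epsilon\in(0,a_{T+1})$,
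\begin{equation}\label{eq:slack}
b_{t+1}a_{t+1}\le c_t(a_t-\gamma_t-\epsilon)\quad(0\le t\le T),\qquad\qquad\frac{a_0^2}q+\sum_{r=1}^{T+1}a_r^2<W^2.
\end{equation}

\paragraph{The hard function.} Fix an integer $M$. Split the coordinates into blocks $I_1,\dots,I_{T+1}$ of size $M$ and a remaining block $I_0$. A point with at most $s$ nonzero entries has at least $k=|I_0|-s$ zeros in $I_0$, and $k/|I_0|\to q$ as $d\to\infty$. Draw $j_t\in I_t$ uniformly and independently, for $1\le t\le T+1$. Define
\[
u_0(z)=\frac1{\sqrt k}\min_{Z\subseteq I_0,\,|Z|=k}\ \sum_{i\in Z}z_i,\qquad u_t(z)=z_{j_t}\quad(t\ge1),\qquad\theta=\frac{a_0}{\sqrt k}\one_{I_0}+\sum_{t=1}^{T+1}a_te_{j_t}.
\]
Then $u_0$ is concave and $u_t(\theta)=a_t$ for all $t$. By \eqref{eq:slack}, $\norm\theta\le W$ for large $d$. Put $Q_{T+2}=0$ and
\[
Q_t(z)=c_t\big(a_t-u_t(z)\big)-\nu\sum_{r=t+1}^{T+1}a_r\big(a_r-u_r(z)\big),\qquad0\le t\le T+1 .
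\]
Let $C=\{z\in\R^M:z\ge0,\ \sum_iz_i\le W\}$. For $0\le t\le T+2$ define
\[
h_t(z)=\frac\nu2\norm{z-\theta}^2+\max_{0\le r\le t}Q_r(z)\qquad\text{if }z_{I_1},\dots,z_{I_{T+1}}\in C,
\]
and $h_t(z)=+\infty$ otherwise. Let $h=h_{T+2}$ and $f_1=\dots=f_N=F=\env h$. The function $h$ is $\nu$-strongly convex, nonnegative and zero at $\theta$. So Assumption~\ref{as:opt} holds with $w^*=\theta$ and $F(w^*)=0$.

Up to a constant that does not depend on the random indices,
\begin{equation}\label{eq:piece}
\frac\nu2\norm{z-\theta}^2+Q_t(z)=\frac\nu2\norm z^2-\frac{\nu a_0}{\sqrt k}\sum_{i\in I_0}z_i-\nu\sum_{r=1}^ta_ru_r(z)-c_tu_t(z).
\end{equation}
Thus $h_t$ depends only on $j_1,\dots,j_t$, and $h_0$ is not random.

\begin{lemma}\label{lem:dom}
If $0\le t\le T$, $h(z)<\infty$ and $u_t(z)\le\gamma_t+\epsilon$, then $h(z)=h_t(z)$.
\end{lemma}
\begin{proof}
Put $a_{T+2}=b_{T+2}=u_{T+2}=0$, and let $t<r\le T+2$. Using \eqref{eq:slack} and $u_i\ge0$ for $i\ge1$,
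\[
Q_t-Q_r=c_t(a_t-u_t)-\nu\sum_{t<i<r}a_i(a_i-u_i)-b_r(a_r-u_r)\ \ge\ b_{t+1}a_{t+1}-\nu\sum_{t<i<r}a_i^2-b_ra_r .
\]
For $1\le i\le T+1$ we have $b_{i+1}a_{i+1}\le c_ia_i=b_ia_i-\nu a_i^2$. Summing over $t<i<r$ shows that the right-hand side is nonnegative.
\end{proof}

For $t\ge1$, call $j\in I_t$ \emph{heavy for $w$} if the $j$th entry of $\cP_C((1-\rho)w_{I_t})$ exceeds $\epsilon$. Each $w$ has at most $W/\epsilon$ heavy indices in each block.

\begin{lemma}\label{lem:reveal}
(i) If $w$ has at most $s$ nonzero entries, then $F$ and $\env h_0$ have the same value and gradient at $w$. (ii) If $1\le t\le T$ and $j_t$ is not heavy for $w$, the same holds for $F$ and $\env h_t$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:local} and~\ref{lem:dom}, it suffices to show that $z=\prox_{h_t}(w)$ satisfies $u_t(z)\le\gamma_t+\epsilon$, with $t=0$ in case (i). Note that $1+\nu=1/(1-\rho)$.

(i) By \eqref{eq:piece}, optimality on the block $I_0$ reads $(1+\nu)z_i=w_i+\nu a_0/\sqrt k+c_0\sigma_i$, where $\sigma$ is a supergradient of $u_0$. Its entries lie in $[0,1/\sqrt k]$. So $z_i\le(1-\rho)b_0/\sqrt k=\gamma_0/\sqrt k$ whenever $i\in I_0$ and $w_i=0$. There are at least $k$ such $i$, and hence $u_0(z)\le\gamma_0$.

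(ii) Fix the blocks of $z$ other than $I_t$. By \eqref{eq:piece}, $z_{I_t}$ minimizes
\[
\tfrac{1+\nu}2\norm{z_{I_t}-(1-\rho)w_{I_t}}^2+\max\{c,\ c'-b_tz_{j_t}\}
\]
over $C$, for some constants $c,c'$. Hence $z_{I_t}=\cP_C((1-\rho)w_{I_t}+\beta\gamma_te_{j_t})$ for some $\beta\in[0,1]$. Projection is nonexpansive, so $z_{j_t}\le\epsilon+\gamma_t$.
\end{proof}

\paragraph{Completing the proof.} Fix an algorithm and its random seed. Consider a virtual run in which sub-model queries are answered from $\env h_0$ and the $t$th full-model step is answered from $\env h_t$. The $N$ points of step $t$ then depend only on $j_1,\dots,j_{t-1}$. So $j_t$ is heavy for one of them with probability at most $NW/(\epsilon M)$. If this happens for no $t$, then Lemma~\ref{lem:reveal} and induction on the queries show that the virtual run is the real run on $F$.

Write $I,j,a,\gamma$ for $I_{T+1},j_{T+1},a_{T+1},\gamma_{T+1}$. The virtual output $\hat w$ is independent of $j$. So $y=\cP_C(\hat w_I)$ satisfies $y_j\le\epsilon$, except with probability at most $W/(\epsilon M)$. Outside an event of probability at most $(NT+1)W/(\epsilon M)$, the real output therefore has the following properties. Since $ae_j\in C$,
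\[
\norm{\hat w-\theta}\ge\norm{y-ae_j}\ge a-\epsilon .
\]
If $\mu=0$, then $h(z)\ge\gamma(a-z_j)$, and $\norm{z_I-\hat w_I}\ge\norm{z_I-y}$ on the domain of $h$. Thus
\[
F(\hat w)\ge\min_{x\in\R}\Big\{\gamma(a-x)+\tfrac12(x-y_j)^2\Big\}\ge\gamma(a-\epsilon)-\frac{\gamma^2}2 .
\]
Average over the seed and choose the worst indices. Then let $d\to\infty$, $M\to\infty$, $\epsilon\to0$ and $\lambda\to1$, in this order. The resulting lower bounds are the values in \eqref{eq:target}.\qed

\subsection{Proof of Corollary~\ref{cor:steps}}

We have $B_{\tau-1}<A_0\le B_\tau$ and $\Psi$ is strictly increasing, which gives the first claim. Next, $\sqrt{B_1}=2/(1-\rho)$ and $\sqrt{\Psi(B)}\ge\sqrt B+1/(1-\rho)$. So $\sqrt{B_t}\ge(t+1)/(1-\rho)$ for $t\ge1$, and $\tau\le\lceil2/\sqrt q\,\rceil-1<2/\sqrt q$. If $\rho=0$, then $\sqrt{B_{t+1}}=1+\sqrt{1+B_t}$, so $\sqrt{B_t}/t\to1$. Since $\sqrt{A_0}=2/\sqrt q$, the last claim follows.\qed

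\section{Proof of the Excess Risk Bounds}\label{app:risk}

\subsection{Upper Bound in Theorem~\ref{thm:risk}}

If $q_j>0$, then $\Top_j$ removes the $q_jd+1\le2q_jd$ entries of smallest magnitude. The retained sets are nested. So for $w\in\cW$ and $i\le j$ we have $\Top_j(w)\in\cW$ and
\begin{equation}\label{eq:top}
\norm{\Top_i(w)-\Top_j(w)}^2\le\norm{w-\Top_j(w)}^2\le2q_jW^2 .
\end{equation}

\begin{lemma}
Given the past, $g_r$ has mean $\nabla F(v_0)$ and variance at most $\sigma^2=R\big(16L^2W^2V+4\delta^2/(Nn)\big)$.
\end{lemma}
\begin{proof}
The batches are fresh and independent, and their means telescope. By smoothness and \eqref{eq:top}, the variance is at most $4L^2W^2\sum_{l=1}^\Lambda2^{-l}q_{n_l}+2^{-\Lambda}\delta^2$. Since $n_{l+1}\ge2n_l$,
\[
\sum_{j=n_l}^{n_{l+1}-1}\frac{q_j}{j^2}\ge q_{n_l}\Big(\frac1{n_l}-\frac1{n_{l+1}}\Big)\ge\frac{q_{n_l}}{2n_l}\ge\frac{2^{-l}q_{n_l}}{4R}.
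\]
As $n_1=3R\ge j_0$, we get $\sum_{l\ge1}2^{-l}q_{n_l}\le4RV$. Finally, $Nn<n_{\Lambda+1}<4R\,2^\Lambda$.
\end{proof}

Take $\eta=1/(2(L+\lambda))$ with $\lambda=\sigma\sqrt R/(2W)$. Let $w^*$ minimize $F$ over $\cW$, and in round $r$ write $g=\nabla F(v_0)$. Smoothness and convexity at $v_0$, together with \eqref{eq:top}, give
\begin{align*}
F(w_{r+1})-F(w^*)&\le\ip g{w_{r+1}-w^*}+\tfrac L2\norm{w_{r+1}-v_0}^2\\
&\le\ip g{w_{r+1}-w^*}+L\norm{w_{r+1}-w_r}^2+2Lq_RW^2 .
\end{align*}
The projection step and Young's inequality give
\begin{align*}
\ip{g_r}{w_{r+1}-w^*}&\le(L+\lambda)\big(\norm{w_r-w^*}^2-\norm{w_{r+1}-w^*}^2-\norm{w_{r+1}-w_r}^2\big),\\
\ip{g-g_r}{w_{r+1}-w^*}&\le\ip{g-g_r}{w_r-w^*}+\lambda\norm{w_{r+1}-w_r}^2+\norm{g-g_r}^2/(4\lambda).
\end{align*}
The term $\ip{g-g_r}{w_r-w^*}$ has mean zero. Also $q_R<1/R$, because $R<j_0$. Adding the three bounds, averaging over $r$ and using convexity,
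\[
\E F(\hat w)-F(w^*)\le\frac{(L+\lambda)W^2}R+\frac{\sigma^2}{4\lambda}+\frac{2LW^2}R=\frac{3LW^2}R+\frac{\sigma W}{\sqrt R}.
\]
Since $V\ge q_{j_0}/j_0\ge1/j_0^2$, we have $1/R\le2/j_0\le2\sqrt V$. Moreover $\sigma/\sqrt R\le4LW\sqrt V+2\delta/\sqrt{Nn}$. The bound follows.\qed

\subsection{Lower Bound in Theorem~\ref{thm:risk}}

Each sample will carry $D$ noisy signs about an unknown vector in $\{\pm1\}^D$. A client that omits a fraction $q$ of the model cannot see the first $\lfloor qD\rfloor$ of them. We tune the bias of each sign to the number of samples in which it is visible, so that all capacity scales contribute to the risk at once. This is what produces the logarithm in Corollary~\ref{cor:risk}(ii).

\paragraph{The hard loss.} By rescaling, assume $L=W=1$ and $\delta\ge1$. Let $D=\lceil1/q_{j_0}\rceil$. Then $D\le j_0$, and the condition on $d$ gives $q_{j_0}d\ge2D$. Write $w=(x,u)\in\R^{d-D}\times\R^D$, and put
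\[
y=\frac{\one}{\sqrt{2d}}\in\R^{d-D},\qquad a=\frac1{\sqrt{2D}},\qquad c=\frac1{128},\qquad r_t=\frac18\sqrt{\frac tD}.
\]
A sample $\xi=(\pi,\zeta)$ consists of a permutation $\pi$ of $\{1,\dots,D\}$ and signs $\zeta\in\{\pm1\}^D$. Let $\ell(\cdot;\xi)=\env h_\xi$, where
\begin{equation}\label{eq:h}
h_\xi(x,u)=\frac cD\sum_{t=1}^D\max\Big\{\frac{\norm{x-y}}{r_t}-1,\ \frac12\Big(1-\frac{\zeta_tu_{\pi(t)}}a\Big)\Big\}
\end{equation}
for $u\in[-a,a]^D$, and $h_\xi=+\infty$ elsewhere. This loss is convex and $1$-smooth.

The second entry of each maximum lies in $[0,1]$, so $|h_\xi-h_{\xi'}|\le c$ on the common domain. The objectives defining $\prox_{h_\xi}(w)$ and $\prox_{h_{\xi'}}(w)$ are $1$-strongly convex, so their minimizers are at squared distance at most $2c$. Hence $\norm{\nabla\ell(w;\xi)-\nabla\ell(w;\xi')}^2\le2c\le\delta^2$, and Assumption~\ref{as:stat} holds for every distribution of $\xi$.

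\begin{lemma}\label{lem:hide}
Let $j_0\le j\le Nn$. At points with at most $s_j$ nonzero entries, the value and gradient of $\ell(\cdot;\xi)$ do not depend on the signs $\zeta_t$ with $t\le q_jD$.
\end{lemma}
\begin{proof}
Such a point $(x,u)$ has at least $q_jd-D\ge q_jd/2$ zeros in $x$, so $\norm{x-y}\ge\sqrt{q_j}/2$. Define $h'\le h_\xi$ by replacing the second entry of the maximum in \eqref{eq:h} with $0$ for all $t\le q_jD$. Let $(x',u')=\prox_{h'}(x,u)$ and $\Delta=\norm{x'-y}$.

The vector $x-x'$ is a subgradient of $h'(\cdot,u')$ at $x'$. The terms with $r_t>\Delta$ are constant near $x'$, and each other maximum is $(1/r_t)$-Lipschitz in $x$. Therefore
\[
\norm{x-x'}\le\frac cD\sum_{1\le t\le64D\Delta^2}8\sqrt{D/t}\le128c\Delta=\Delta .
\]
It follows that $\Delta\ge\norm{x-y}/2\ge\sqrt{q_j}/4\ge2r_t$ for every $t\le q_jD$. For these $t$, the first entry of the maximum at $(x',u')$ is at least $1$. Thus $h_\xi(x',u')=h'(x',u')$, and Lemma~\ref{lem:local} applies.
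\end{proof}

\paragraph{The distributions.} For $q\in[0,1]$ let $K(q)=\min\{j\ge j_0:q_j\ge q\}$, and put $K_t=K(t/D)$. By Lemma~\ref{lem:hide}, the replies are determined by the permutations of all samples and, for each $t$, the signs $\zeta_t$ of the samples $j<K_t$. Call these data the \emph{observation}. Let
\[
U=\frac1D\sum_{t=1}^D\frac1{K_t}.
\]
The function $K$ is nondecreasing and equals $j_0$ on $[0,1/D]$. This gives $U\ge1/(Dj_0)\ge1/j_0^2$. Since $1/K(q)=\sum_{j\ge j_0:\,q_j\ge q}\frac1{j(j+1)}$ and $j_0\ge2$, it also gives
\begin{equation}\label{eq:UV}
2U\ge\int_0^1\frac{dq}{K(q)}=\sum_{j\ge j_0}\frac{q_j}{j(j+1)}\ge\frac23V .
\end{equation}
Set $\beta_t=1/(3K_t\sqrt U)$. Then $\beta_t\le1/3$ and $\bar\beta=\frac1D\sum_t\beta_t=\sqrt U/3$.

For $\omega\in\{\pm1\}^D$, define $\cD_\omega$ as follows. The permutation $\pi$ is uniform. Given $\pi$, the signs $\zeta_t$ are independent with means $\beta_t\omega_{\pi(t)}$. Let $F_\omega$ be the population loss.

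\begin{lemma}\label{lem:sep}
For every $(x,u)$,
\[
F_\omega(x,u)-\min_\cW F_\omega\ \ge\ \frac{c(1-c)\bar\beta}{2D}\,\#\{i:\omega_iu_i\le0\}.
\]
\end{lemma}
\begin{proof}
Let $b=c/(2Da)=ca$ and $\varphi(v)=\min_{|z|\le a}\{-bz+\frac12(z-v)^2\}$. Since $h_\xi(x,u)\ge h_\xi(y,u)$ everywhere,
\[
\ell((x,u);\xi)\ge\ell((y,u);\xi)=\frac c2+\sum_t\varphi(\zeta_tu_{\pi(t)}).
\]
The sign $\zeta_{\pi^{-1}(i)}$ has mean $\bar\beta\omega_i$. So
\[
F_\omega(x,u)\ge F_\omega(y,u)=\frac c2+\sum_i\chi(\omega_iu_i),\qquad\chi(v)=\frac{1+\bar\beta}2\varphi(v)+\frac{1-\bar\beta}2\varphi(-v).
\]
We have $|\chi'(v)-v|\le a$, so $\chi$ has a global minimizer $v^*\in[-a,a]$. The point $(y,v^*\omega)$ lies in $\cW$ and minimizes $F_\omega$. Moreover $\chi(v)\ge-\bar\beta bv-b^2/2$, with equality for $|v|\le a-b$. Hence for $v\le0$,
\[
\chi(v)-\chi(v^*)\ge-\frac{b^2}2-\chi(a-b)=\bar\beta b(a-b)=\frac{c(1-c)\bar\beta}{2D}.
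\]
The other coordinates contribute nonnegative amounts.
\end{proof}

\paragraph{Completing the proof.} The Kullback--Leibler divergence between signs with means $\beta$ and $-\beta$ is $\beta\log\frac{1+\beta}{1-\beta}$, which is at most $3\beta^2$ for $0\le\beta\le1/3$. Flipping $\omega_i$ affects $\zeta_t$ only when $\pi(t)=i$, an event of probability $1/D$. So the divergence between the two laws of the observation is at most
\[
\frac3D\sum_tK_t\beta_t^2=\frac13 .
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. For uniform $\omega$, any output $(\hat x,\hat u)$ therefore has $\omega_i\hat u_i\le0$ with probability at least $1/4$, for each $i$. Lemma~\ref{lem:sep} and \eqref{eq:UV} give
\[
\mathcal R\ge\frac{c(1-c)\bar\beta}8\ge\frac{c(1-c)}{24\sqrt3}\sqrt V\ge\frac{\sqrt V}{6000}.
\]
The other term is classical. Take $\ell(w;\zeta)=-\delta\zeta w_1$, where $\zeta$ is a sign with mean $\omega/(3\sqrt{Nn})$ and $\omega=\pm1$. The divergence between the two laws of all $Nn$ samples is at most $1/3$. So $\omega\hat w_1\le0$ with probability at least $1/4$, and on this event the excess risk is at least $\delta/(3\sqrt{Nn})$.\qed

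\subsection{Proof of Corollary~\ref{cor:risk}}

(i) Here $j_0=\min\{Nn+1,\max\{N_1n+1,\lceil1/q\rceil\}\}$. Hence
\[
V\asymp\frac q{j_0}+\frac1{Nn}\asymp\min\Big\{q^2,\frac q{N_1n}\Big\}+\frac1{Nn},
\]
where the minimum is $q^2$ if $N_1=0$. The contribution of the last term is absorbed because $\delta\ge LW$.

(ii) We have $q_j=0$ for $j\le n$, and $\frac j{2Nn}\le q_j\le\frac j{Nn}$ for $n<j\le Nn$. So $j_0\asymp\max\{n,\sqrt{Nn}\}$, and
\[
V\asymp\frac{1+\log\min\{N,\sqrt{Nn}\}}{Nn}\asymp\frac{\log N}{Nn}.
\]
Both claims now follow from Theorem~\ref{thm:risk}.\qed

\end{document}
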